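# The Power of Negative Pairs for Feature Learning: The Optimal Bias of Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear contrastive learning with random masking recovers the $r$-dimensional signal of a $d$-dimensional spiked covariance model with error $O(r^{3/2}\log d/d+\sqrt{dr/n})$ (Ji et al., 2023). The first term persists with unlimited unlabeled data. In this paper, we determine how far a better augmentation can reduce it. (i) For $2\le r\lesssim\sqrt{d/\log d}$, the term is optimal among all measurable augmentations drawn independently for each sample, and among all affine augmentations. (ii) An explicit quadratic augmentation shared across samples removes the term entirely, with no change to the loss or the encoder. Its positive pairs favor no direction, so all features are learned from negative pairs. (iii) If the features may have unequal strengths and $r\ge3$, no augmentation is unbiased.

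## 1 Introduction

Contrastive learning extracts features from unlabeled data by attracting two views of one sample and repelling views of different samples. Its performance depends heavily on the augmentation that produces the views (Chen et al., 2020). Theoretical analyses, however, usually fix one augmentation and bound its error.

Ji et al. (2023) carried out such an analysis for random masking under the spiked covariance model. Masking deletes the diagonal of the covariance matrix. This removes the heteroskedastic noise that defeats autoencoders, and the learned subspace $U_{\rm CL}$ satisfies

$$
\mathbb E\|\sin\Theta(U_{\rm CL},U^\star)\|_F\lesssim \frac{r^{3/2}\log d}{d}+\sqrt{\frac{dr}{n}}. \tag{1}
$$

The first term arises because the diagonal of the signal is deleted too. Ji et al. regard it as an irreducible cost of self-supervision and show that labels remove it. They allow arbitrary augmentations in their loss, but prove no lower bound for any of them. This leaves a question: *is the bias a defect of masking, or must every augmentation pay it?*

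In this paper, we show that the answer depends on the role of the negative pairs. Suppose that each sample is augmented independently, or that the augmentation is affine. Negative pairs then only center the views, and we prove that masking has the smallest possible bias up to a universal constant. No symmetry, smoothness or eigengap is assumed of the competing augmentation.

When one random transformation is applied to all samples, which is the protocol of Ji et al., negative pairs can also multiply moments of different samples. We use this to construct an augmentation with zero bias and error $O(\sqrt{dr/n})$. The construction relies on the equal feature strengths of their model, and we prove that no unbiased augmentation exists once this assumption is dropped.

### 1.1 Related Works

The closest work is Ji et al. (2023), from which we take the model, the loss and its reduction to an eigenvalue problem. Diagonal deletion was studied earlier by Florescu and Perkins (2016), and also by Cai et al. (2021) and Abbe et al. (2022). More recently, Sun (2026) characterized when partial diagonal deletion preserves the PCA subspace, and Medina Moreira et al. (2026) analyzed masked autoencoders under heteroskedastic noise. These results concern specific families of estimators. Our lower bound ranges over arbitrary functions of a sample.

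Outside contrastive learning, HeteroPCA removes the bias by repeatedly imputing the diagonal (Zhang et al., 2022). Saunderson et al. (2012) showed that a semidefinite program separates signal from noise whenever the coherence is below $1/2$. Thus the possibility of consistent estimation, and the threshold $1/2$, are known. Our upper bound shows that the unmodified contrastive loss achieves consistency up to this threshold.

Feigin et al. (2024) construct augmentations that yield any prescribed representation, taking that representation as input. Here the target is unknown, and a single augmentation must work for every distribution in the model. The lower bounds of Saunshi et al. (2022) exploit an unrestricted encoder class, whereas our encoder is linear.

Three older ideas inform the proofs. For $r=1$, our construction encodes the proportionality of off-diagonal covariances observed by Spearman (1904). Using mixtures to limit what a fixed number of observations can estimate goes back to Halmos (1946), and is standard in elicitation theory (Casalaina-Martin et al., 2017). Part of our lower bound is a stability argument in the spirit of the theory of commuting maps (Brešar, 2004).

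### 1.2 Outline

Section 2 specifies the loss and the model. Section 3 presents the lower bound. Section 4 presents the unbiased augmentation and the obstruction for unequal strengths. Section 5 concludes, and the appendices contain the proofs.

### 1.3 Notations

The symbols $O,\lesssim,\asymp$ hide universal constants. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Matrix-valued $O(\cdot)$ terms refer to the spectral norm. The diagonal part of $X$ is $D(X)$, and $\Delta(X)=X-D(X)$.

A *frame* is a matrix $U\in\mathbb R^{d\times r}$ with orthonormal columns. Its projection is $P_U=UU^\top$, and its coherence is $I(U)=I(P_U)=\max_i\|e_i^\top U\|^2$. Projections are orthogonal and have rank $r$ unless stated otherwise, and $P^\perp=I_d-P$. The sine distance is $\|\sin\Theta(U,V)\|_F=\|P_U-P_V\|_F/\sqrt2$. A *leading eigenspace* of a symmetric matrix is spanned by orthonormal eigenvectors for its $r$ largest eigenvalues, with ties broken arbitrarily.

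## 2 Setup

### 2.1 Linear Contrastive Loss

Given i.i.d. samples $x^{(1)},\dots,x^{(n)}$ and two maps $g_1,g_2:\mathbb R^d\to\mathbb R^d$, the encoder $W\in\mathbb R^{r\times d}$ is trained with the loss of Ji et al. (2023):

$$
\begin{aligned}
\mathcal L(W)={}&-\frac1n\sum_s\langle Wg_1(x^{(s)}),Wg_2(x^{(s)})\rangle\\
&+\frac1{4n(n-1)}\sum_{s\ne t}\sum_{v,v'=1}^2\langle Wg_v(x^{(s)}),Wg_{v'}(x^{(t)})\rangle+\frac\lambda2\|WW^\top\|_F^2,
\end{aligned}\tag{2}
$$

where $\lambda>0$. The first sum runs over positive pairs and the second over negative pairs.

### 2.2 Generation of Positive and Negative Pairs

**Definition 1 (Shared and Independent Augmentations).** An augmentation is a pair $(g_1,g_2)$ of measurable functions of the input and a random seed $\omega$. It is *shared* if all samples use the same seed, and *independent* if each sample has its own seed. Seeds are independent of the data. The views must have finite second moments under every distribution in the model.

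As in Ji et al., we minimize the expectation of (2) over the seeds. Up to an additive constant, this equals $\frac\lambda2\|W^\top W-\hat A/\lambda\|_F^2$. With $h=(g_1+g_2)/2$, the matrix for a shared augmentation is

$$
\hat A=\frac1{2n}\sum_s\mathbb E_\omega\big[g_1g_2^\top+g_2g_1^\top\big](x^{(s)})-\frac1{n(n-1)}\sum_{s\ne t}\mathbb E_\omega\big[h(x^{(s)})h(x^{(t)})^\top\big]. \tag{3}
$$

For an independent augmentation, the last expectation factorizes.

If $\hat A$ has at least $r$ positive eigenvalues, the row space $U_{\rm CL}$ of any minimizer is a leading eigenspace of $\hat A$. Otherwise the minimizer is rank deficient. In the lower bounds we complete its row space to a leading eigenspace, while our upper bound allows any completion.

### 2.3 Data Generating Process

**Definition 2 (Spiked Covariance Model).** The class $\mathcal M=\mathcal M(d,r,\mu)$ consists of the distributions of $x=U^\star z+\xi$ such that:

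1. $U^\star$ is a frame with $I(U^\star)\le\mu$.
2. $z$ and $\xi$ are independent and centered, and each has moment generating function at most $e^{6\|v\|^2}$ at every $v$.
3. $\mathrm{Cov}(z)=\nu^2I_r$ with $\nu^2\in[1,2]$, and $\mathrm{Cov}(\xi)\succeq I_d$ is diagonal.

This is the model of Ji et al. with numerical values for the constants. Their incoherence assumption is $\mu=O(r\log d/d)$.

For $\mathcal D\in\mathcal M$, let $A(\mathcal D)=\mathbb E\hat A$. By the strong law for U-statistics, $\hat A\to A(\mathcal D)$ almost surely.

**Definition 3 (Bias).** The bias of an augmentation is the supremum of $\|\sin\Theta(U,U^\star)\|_F$ over all $\mathcal D\in\mathcal M$ and all leading eigenspaces $U$ of $A(\mathcal D)$.

## 3 Comparison of Random Masking and General Augmentations

### 3.1 Augmentations and One-Sample Statistics

Random masking assigns each coordinate to one of the two views by a fair coin. Under either protocol it gives $A(\mathcal D)=\frac{\nu^2}{4}\Delta(P_{U^\star})$. Since $\|D(P_{U^\star})\|\le\mu$, Lemma C.1 bounds its bias by $2\sqrt r\,\mu$. This is the first term of (1).

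We compare masking with every method whose population matrix has the form

$$
A(\mathcal D)=\mathbb E\psi(x)-\mathbb E\phi(x)\,\mathbb E\phi(x)^\top, \tag{4}
$$

where $\psi$ takes values in the symmetric matrices and $\phi$ takes values in $\mathbb R^d$.

By (3), every independent augmentation has this form, with $\phi=\mathbb E_\omega h$. Now call a shared augmentation *odd up to translation* if $g_v(x)+g_v(-x)=2g_v(0)$ for every seed and $v=1,2$. All affine maps qualify, including masking, cropping, blurring and additive noise. If $x$ and $-x$ have the same distribution, then $\mathbb E_xh(x)=h(0)$. The negative pairs therefore contribute a constant matrix, and (4) holds on such distributions with $\phi=0$.

### 3.2 Feature Recovery under Arbitrary Augmentations

**Theorem 4 (Recovery Ability of One-Sample Statistics, Lower Bound).** *There are universal constants $c_0,C_0>0$ with the following property. Let $r\ge2$ and $C_0(r+\log d)/d\le\mu\le c_0$. Let $\psi,\phi$ be integrable under every distribution in $\mathcal M$, and define $A$ by (4). Then there is a distribution $\mathcal D\in\mathcal M$, symmetric about the origin, for which either $A(\mathcal D)$ is a multiple of $I_d$, or every leading eigenspace $U$ of $A(\mathcal D)$ satisfies*

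$$
\|\sin\Theta(U,U^\star)\|_F\ge c_0\min\{\sqrt r\,\mu,\ \sqrt\mu\}. \tag{5}
$$

Appendix A contains the proof. In the first alternative, the population loss does not distinguish between subspaces, and the bias is $\sqrt r$. In the second, (5) also bounds the lower limit of the empirical error almost surely, because limits of leading eigenspaces of $\hat A$ are leading eigenspaces of $A(\mathcal D)$.

Combining the theorem with Section 3.1 gives the following.

**Corollary 5 (Optimality of Random Masking).** *Under the conditions on $d,r,\mu$ in Theorem 4, suppose that $r\mu\lesssim1$. The infimum of the bias over all independent augmentations is of order $\sqrt r\,\mu$. The same holds over all shared augmentations that are odd up to translation. In particular, for $\mu=2C_0r\log d/d$, large $d$ and $2\le r\lesssim\sqrt{d/\log d}$, both infima are of order*

$$
\frac{r^{3/2}\log d}{d}.
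$$

The proof starts from the observation that a signal with randomly flipped coordinate signs has diagonal covariance, and so is valid noise. An accurate statistic must nearly ignore all such noise. This forces it to be nearly linear in the off-diagonal covariance, and then nearly proportional to $P_{U^\star}$. The contradiction comes from a counting fact. A random bisection of $2p$ coordinates separates two given coordinates with probability $p/(2p-1)$, which exceeds $1/2$ by order $\mu$ when $p\asymp1/\mu$.

**Remark 6.** In the hard distributions, $z$ is Gaussian and $\xi$ is a finite Gaussian mixture. The coordinates of $\xi$ are uncorrelated, as the model requires, but may be dependent. For affine augmentations, $A(\mathcal D)$ depends only on the covariance, so the lower bound holds for Gaussian data with independent noise coordinates.

## 4 The Impact of Negative Pairs under Shared Augmentation

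Corollary 5 leaves one possibility: a shared augmentation with a nonconstant even part. We now show that a quadratic one suffices.

### 4.1 Feature Recovery from Negative Pairs Alone

**Definition 7 (Twist Augmentation).** Draw a uniform ordered triple $(i,j,k)$ of distinct coordinates. Independently, draw two independent uniform coordinates $a,b$. Set

$$
q(x)=x_k(x_je_i-x_ie_j),\qquad g_1(x)=x_ae_b+2q(x),\qquad g_2(x)=x_ae_b,
$$

and use the same indices for all samples.

The map $q$ turns two coordinates through a right angle and scales them by a third. The augmentation has no tuning parameter and does not depend on $r$, $\mu$ or $\nu$.

**Proposition 8.** *Let $Y_s=\Delta(x^{(s)}x^{(s)\top})$, let $\bar x$ be the sample mean, and define*

$$
\hat T=\frac1{n(n-1)}\sum_{s\ne t}Y_sY_t,\qquad \hat v=\frac1{n-1}\sum_s\|x^{(s)}-\bar x\|^2 .
$$

*For the twist augmentation, with $N=d(d-1)(d-2)$,*

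$$
\frac N2\hat A=\hat T+D(\hat T)+\Big(\frac{N}{2d^2}\hat v-\operatorname{tr}\hat T\Big)I_d. \tag{6}
$$

*The positive pairs contribute only a multiple of $I_d$.*

This is proved in Appendix B.1. The mean of $\hat T$ is $B^2$, where $B=\Delta(\mathrm{Cov}(x))$. Write $P=P_{U^\star}$ and $D=D(P)$, so that $B=\nu^2(P-D)$. Then

$$
B^2=\nu^4(P-PD-DP+D^2),\qquad D(B^2)=\nu^4(D-D^2).
$$

Adding these gives the identity behind the construction:

$$
B^2+D(B^2)=\nu^4\big[P(I_d-D)P+P^\perp DP^\perp\big]. \tag{7}
$$

The right side is exactly block diagonal. Its eigenvalues are at least $\nu^4(1-\mu)$ on the signal subspace and at most $\nu^4\mu$ on the complement.

**Theorem 9 (Recovery Ability of the Twist Augmentation, Upper Bound).** *Let $n\ge d\ge11$, $1\le r<d$ and $\mu<1/2$. The twist augmentation has zero bias. For every $\mathcal D\in\mathcal M$ and every minimizer of its loss,*

$$
\mathbb E\|\sin\Theta(U_{\rm CL},U^\star)\|_F\lesssim\frac1{1-2\mu}\sqrt{\frac{dr}{n}} .
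$$

See Appendix B.1 for the proof. The first term of (1) has disappeared, so labels are not needed for consistency in this model. By (6), the estimator can be computed in $O(nd^2+d^3)$ operations with one eigendecomposition.

**Remark 10.** The threshold $1/2$ cannot be raised. For $r=1$, the directions $\cos t\,e_1+\sin t\,e_2$ and $\sin t\,e_1+\cos t\,e_2$ give the same off-diagonal covariance. With suitable noise variances they give the same Gaussian distribution. Their coherence tends to $1/2$ as $t\to\pi/4$.

### 4.2 Features of Unequal Strength

Identity (7) uses $P^2=P$, which reflects the assumption $\mathrm{Cov}(z)=\nu^2I_r$. Let $\mathcal M^+$ be the class obtained by relaxing this assumption to $I_r\preceq\mathrm{Cov}(z)\preceq2I_r$. On this class, exact recovery requires coupling at least $r$ samples.

**Theorem 11 (Recovery Ability under Unequal Strengths, Lower Bound).** *Let $1\le k<r<d$, and suppose some frame has coherence less than $\mu$. Let $\Psi$ be a symmetric-matrix-valued function of $k$ samples, integrable under every distribution in $\mathcal M^+$. Then for some $\mathcal D\in\mathcal M^+$, the span of $U^\star$ is not the unique leading eigenspace of $\mathbb E\Psi(x^{(1)},\dots,x^{(k)})$.*

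The proof appears in Appendix B.2. The matrix (3) couples only two samples. Hence for $r\ge3$, every augmentation, shared or independent, has positive bias on $\mathcal M^+$.

## 5 Conclusion

In the range of Corollary 5, the bias in (1) is the best possible when negative pairs only center the views. It vanishes for a shared quadratic augmentation, and this exact cancellation is impossible for features of unequal strength when $r\ge3$.

Several questions remain. Theorem 4 does not cover $r=1$, and it does not match masking when $r\mu\gg1$. It concerns the large-sample limit of a fixed augmentation, and for nonlinear augmentations it uses non-Gaussian noise. Theorem 11 gives no rate. Finally, Theorem 9 concerns the loss averaged over seeds, and we have not studied how many sampled seeds would suffice.

## Appendix A. Omitted proofs for Section 3

### A.1 Hard distributions and auxiliary lemmas

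Let $\mathcal B$ be the set of symmetric matrices with zero diagonal and norm at most $1$. All measures below are finitely supported signed measures on $\mathcal B$. For such a measure $\sigma$, write $\|\sigma\|_1$ for its total variation norm and $\bar\sigma=\int B\,d\sigma$ for its barycenter. Call $\sigma$ *null* if $\bar\sigma=0$.

Every projection $P$ has $\Delta(P)\in\mathcal B$, and we write $\pi_P=\delta_{\Delta(P)}$. For a probability measure $\pi$, define

$$
\mathcal D_\pi=\int N_B\,d\pi(B),\qquad N_B=N(0,8I_d+4B).
$$

**Lemma A.1.** *Suppose $\bar\pi=\Delta(U\Lambda U^\top)$, where $I(U)\le\mu$ and $\frac14I_r\preceq\Lambda\preceq\frac12I_r$. Then $\mathcal D_\pi\in\mathcal M^+$ with $U^\star=U$. If $\Lambda$ is a multiple of $I_r$, then $\mathcal D_\pi\in\mathcal M$.*

*Proof.* Take $z\sim N(0,4\Lambda)$ and, independently,

$$
\xi\sim\int N(0,8I_d+4B-4U\Lambda U^\top)\,d\pi(B).
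$$

Then $Uz+\xi\sim\mathcal D_\pi$. Each component covariance lies between $2I_d$ and $12I_d$, which gives the bound on the moment generating function. Finally, $\mathrm{Cov}(\xi)=8I_d-4D(U\Lambda U^\top)$ is diagonal and at least $6I_d$. ∎

For the rest of this appendix, assume $r\ge2$ and $C_0(r+\log d)/d\le\mu\le1$, with $C_0$ sufficiently large. Call a unit vector $u$ *flat* if $\|u\|_\infty\le2\sqrt\mu$.

**Lemma A.2.** *(i) Every subspace of codimension at most $4r$ contains a frame of coherence at most $\mu/4$.*

*(ii) Let $E$ have codimension at most $2r$, and let $v,w\in E$ be orthonormal. Then $w=(u'-\sqrt{1-\mu}\,u)/\sqrt\mu$ for some flat vectors $u,u'\in E\cap v^\perp$.*

*Proof.* For (i), let $V$ be a uniformly random frame in the subspace, whose dimension is $d'\ge d/2$. Each $\|e_i^\top V\|^2$ is stochastically dominated by $\sum_{j\le r}g_j^2/\sum_{j\le d'}g_j^2$, where the $g_j$ are independent standard normal variables. Chi-square tail bounds and a union bound give $I(V)\lesssim(r+\log d)/d$ with positive probability.

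For (ii), apply (i) to $E\cap v^\perp\cap w^\perp$ and let $u$ be a column of the resulting frame. Then $u'=\sqrt{1-\mu}\,u+\sqrt\mu\,w$ is flat. ∎

We will combine part (ii) with an elementary fact. For a symmetric operator $X$ on a space of dimension at least two,

$$
\min_{c\in\mathbb R}\|X-cI\|\le\max_{v,w\text{ orthonormal}}|v^\top Xw|. \tag{8}
$$

To see this, take the normalized sum and difference of a top and a bottom eigenvector.

Call $(P,\sigma)$ an *$L$-pair* if

$$
I(P)\le L\mu,\qquad\|\sigma\|_1\le L,\qquad\bar\sigma=\theta\Delta(P)\ \text{ for some }|\theta|\le L.
$$

Only universal values of $L$ will be used, so we absorb dependence on $L$ into the hidden constants.

**Lemma A.3.** *Any two $L$-pairs $(P_0,\sigma_0)$ and $(P_1,\sigma_1)$ are the values at $t=0$ and $t=\pi/2$ of a family of $O(1)$-pairs $(P(t),\sigma(t))$, $t\in\mathbb R$. Both components are trigonometric polynomials of degree at most five, and*

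$$
\sqrt{I(P(t))}\le\sqrt{I(P_0)}+O(|t|\sqrt\mu).
$$

*Proof.* Write $P_j=P_{U_j}$ and $\bar\sigma_j=\theta_j\Delta(P_j)$. By Lemma A.2, choose a frame $V$ orthogonal to $U_0$ and $U_1$ with $I(V)\le\mu/4$. For mutually orthogonal frames $X,Y$, the matrix

$$
R_{XY}(t)=I_d+(\cos t-1)(P_X+P_Y)+\sin t\,(YX^\top-XY^\top)
$$

is orthogonal and maps $X$ to $\cos t\,X+\sin t\,Y$. Put

$$
U(t)=R_{VU_1}(t)R_{U_0V}(t)U_0,\qquad P(t)=P_{U(t)}.
$$

For both rotations, the rows of $R-I_d$ have norm $O(\min\{|t|,1\}\sqrt\mu)$. So do the rows of $U(t)-U_0$, which proves the coherence bounds.

The polynomial $P(t)$ has degree at most four, and its coefficients have norm $O(1)$. Replace each coefficient $M$ by the measure $\|\Delta(M)\|\,\delta_{\Delta(M)/\|\Delta(M)\|}$, or by zero if $\Delta(M)=0$. This gives a measure-valued polynomial $\rho(t)$ with barycenter $\Delta(P(t))$ and norm $O(1)$. Now take

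$$
\sigma(t)=(\theta_0\cos t+\theta_1\sin t)\rho(t)+\cos t\,\big(\sigma_0-\theta_0\rho(0)\big)+\sin t\,\big(\sigma_1-\theta_1\rho(\pi/2)\big).
$$

The last two terms are null, and the endpoint values are as required. ∎

### A.2 Proof of Theorem 4

Define the linear maps

$$
F(\sigma)=\int\mathbb E_{N_B}\psi\,d\sigma(B),\qquad m(\sigma)=\int\mathbb E_{N_B}\phi\,d\sigma(B),
$$

and let $A(\sigma)=F(\sigma)-m(\sigma)m(\sigma)^\top$. For a probability measure $\pi$, this is $A(\mathcal D_\pi)$.

We make two normalizations. With $m_0=m(\delta_0)$, replace $\phi$ by $\phi-m_0$ and $\psi$ by $\psi-m_0\phi^\top-\phi m_0^\top+m_0m_0^\top$. This leaves (4) unchanged. Then subtract $(\operatorname{tr}\psi/d)I_d$ from $\psi$, which changes (4) only by a multiple of $I_d$. We may thus assume that $m(\delta_0)=0$ and that $F$ is traceless.

Call $(P,\pi)$ *admissible* if $I(P)\le\mu$ and $\pi$ is a probability measure with $\bar\pi=\theta\Delta(P)$ for some $\theta\in[\frac14,\frac12]$. By Lemma A.1, $\mathcal D_\pi$ then belongs to $\mathcal M$ and has signal projection $P$. Let

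$$
K=\sup\{\|A(\pi)\|:(P,\pi)\text{ admissible}\}.
$$

This is finite, because the densities of all the $N_B$ are bounded by one multiple of the density of $N(0,12I_d+P)\in\mathcal M$, for any fixed $P$ with $I(P)\le\mu$.

Put $\varepsilon=c_0\min\{\sqrt r\mu,\sqrt\mu\}$ and

$$
\eta=\frac{\varepsilon}{\sqrt\mu}+\frac{\varepsilon}{\sqrt r\,\mu}+\sqrt\mu\le2c_0+\sqrt{c_0}\le1.
$$

Suppose the second alternative of the theorem fails. Then for every admissible pair, $A(\pi)$ has a leading eigenprojection $\hat P$ with $\|\hat P-P\|_F\le\sqrt2\,\varepsilon$. We will show that $K\lesssim\eta K$, with a hidden constant independent of $c_0$. For small $c_0$ this forces $K=0$, which gives the first alternative.

Since $A(\pi)$ commutes with $\hat P$, every admissible pair satisfies

$$
\|P^\perp A(\pi)P\|_F\le\|A(\pi)(P-\hat P)-(P-\hat P)A(\pi)\|_F\lesssim\varepsilon K. \tag{9}
$$

**Step 1. Extend the bounds to signed measures.** We claim that any two $L$-pairs $(P,\sigma)$ and $(P',\sigma')$ satisfy

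$$
\|F(\sigma)\|+\|m(\sigma)\|^2\lesssim K, \tag{10}
$$

$$
\|P^\perp F(\sigma)P\|_F\lesssim\varepsilon K, \tag{11}
$$

$$
\|Pm(\sigma)\|\,\|P'^\perp m(\sigma')\|\lesssim\varepsilon K. \tag{12}
$$

First suppose that $I(P)\le\mu$ and that $\sigma$ has total mass one. Let $\pi_0$ be the symmetrization of $|\sigma|/\|\sigma\|_1$ under $B\mapsto-B$. It is null, and $\pi_0\ge|\sigma|/(2L)$. Hence

$$
\pi_t=(1-t)\big(\tfrac38\pi_P+\tfrac58\pi_0\big)+t\sigma \tag{13}
$$

forms an admissible pair with $P$ for $0\le t\le t_0$, where $t_0>0$ depends only on $L$. The matrix $A(\pi_t)$ is quadratic in $t$. By (9) and Lemma C.3(i), its value at $t=1$ satisfies

$$
\|A(\sigma)\|\lesssim K,\qquad\|P^\perp A(\sigma)P\|_F\lesssim\varepsilon K.
$$

If $\sigma$ has arbitrary total mass $s$, apply these bounds to $\delta_0+t(\sigma-s\delta_0)$ for $t\in[0,1]$. The corresponding matrix is

$$
F(\delta_0)+t\big(F(\sigma)-sF(\delta_0)\big)-t^2m(\sigma)m(\sigma)^\top .
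$$

Each coefficient obeys the same bounds. This proves (10), (11), and (12) for identical pairs, whenever $I(P)\le\mu$.

For a general $L$-pair, use Lemma A.3 to reach it from $(P_0,0)$, where $I(P_0)\le\mu/4$. On an initial interval of constant length we have $I(P(t))\le\mu$. Apply Lemma C.3(i) along this path to $F$, $m$, $P^\perp FP$ and $P^\perp mm^\top P$. The bounds extend to $t=\pi/2$.

Finally, join two different $L$-pairs by Lemma A.3. We have shown that

$$
\|P(t)m(\sigma(t))\|\,\|P(t)^\perp m(\sigma(t))\|\lesssim\varepsilon K\qquad\text{for all }t.
$$

Lemma C.3(ii) now gives (12).

**Step 2. Show that null measures are negligible.** Let $\sigma$ be null with $\|\sigma\|_1=O(1)$. Let $u$ be flat and let $v\perp u$ be a unit vector. By Lemma A.2(i), there is a projection $P$ with $Pu=u$, $Pv=0$ and $I(P)\le5\mu$. Thus (11) and (12) give

$$
|v^\top Xu|\lesssim\varepsilon K\qquad\text{for }X=F(\sigma)\text{ and }X=m(\sigma)m(\sigma)^\top.
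$$

By Lemma A.2(ii) and (8), both matrices are within $O(\varepsilon K/\sqrt\mu)$ of a multiple of $I_d$. The first is traceless and the second is singular. Therefore

$$
\|F(\sigma)\|+\|m(\sigma)\|^2\lesssim\eta K. \tag{14}
$$

**Step 3. Localize the statistic to the signal subspace.** Write $F_P=F(\pi_P)$ and $m_P=m(\pi_P)$. We claim that

$$
F_P=PF_PP+O(\eta K),\qquad\|P^\perp m_P\|^2\lesssim\eta K\qquad\text{whenever }I(P)\le2\mu. \tag{15}
$$

Let $\alpha$ be the supremum of $\|Pm(\sigma)\|$ over all $7$-pairs. Let $\beta$ be the supremum of $\|P^\perp m_P\|$ over $I(P)\le2\mu$. Both are finite by (10), and $\alpha\beta\lesssim\varepsilon K$ by (12).

Take $P,P'$ of coherence at most $2\mu$, and orthonormal $u,v\in\ker P\cap\ker P'$ with $u$ flat. Split $P=P_1+P_2$ and $P'=P_1'+P_2'$ into projections of ranks $1$ and $r-1$. By Lemma A.2(i), choose projections $R_1,R_2$ of ranks $r-1$ and $1$ that fix $u$, annihilate $v$ and the ranges of $P,P'$, and have diagonal entries at most $5\mu$. This is where $r\ge2$ is used. Then

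$$
P-P'=\sum_{j=1}^2\big[(P_j+R_j)-(P_j'+R_j)\big].
$$

The four projections on the right have rank $r$ and coherence at most $7\mu$. Each fixes $u$ and annihilates $v$. Accordingly, $\pi_P-\pi_{P'}$ is the signed sum of their four point masses plus a null measure of norm at most $6$. That null measure forms a $7$-pair with any of the four projections. By (11),

$$
|v^\top(F_P-F_{P'})u|\lesssim\varepsilon K,\qquad|u^\top(m_P-m_{P'})|\le5\alpha .
$$

Lemma A.2(ii) removes the flatness requirement. For all orthonormal $v,w\in\ker P\cap\ker P'$,

$$
|v^\top(F_P-F_{P'})w|\lesssim\eta K,\qquad|w^\top(m_P-m_{P'})|\lesssim\alpha/\sqrt\mu. \tag{16}
$$

Now assume only that $v,w\in\ker P$ are orthonormal. Choose $P''$ of coherence at most $\mu/4$ that annihilates $v,w$ and the ranges of $P,P'$. Then (16) applies directly to $(P,P'')$.

For the pair $(P'',P')$, use the vectors $v-P'v$ and $w-P'w$. They lie in $\ker P'\cap\ker P''$, and their inner product has absolute value at most $\|P'w\|$. By (8), (10) and (16), the compression of $F_{P''}-F_{P'}$ to this subspace is within $O(\eta K)$ of a scalar of size $O(K)$. Adding the two comparisons and using (10), we obtain

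$$
\begin{aligned}
|v^\top(F_P-F_{P'})w|&\lesssim\eta K+K(\|P'v\|+\|P'w\|),\\
|w^\top(m_P-m_{P'})|&\lesssim\alpha/\sqrt\mu+\sqrt K\,\|P'w\|.
\end{aligned}
$$

Average these inequalities over $P'=SPS$, where $S$ is a diagonal matrix of independent uniform signs. Since $\mathbb EP'=D(P)$, the measure $\mathbb E\pi_{P'}$ is null. Moreover, $\mathbb E\|P'v\|$ and $\mathbb E\|P'w\|$ are at most $\sqrt{2\mu}$. By (14),

$$
|v^\top F_Pw|\lesssim\eta K,\qquad\beta\lesssim\alpha/\sqrt\mu+\sqrt{\eta K}.
$$

Multiplying the second inequality by $\beta$ gives $\beta^2\lesssim\eta K+\beta\sqrt{\eta K}$. Hence $\beta^2\lesssim\eta K$.

The first inequality and (8) give $P^\perp F_PP^\perp=cP^\perp+O(\eta K)$ for some scalar $c$. Since $F_P$ is traceless, $|c|\lesssim\eta K+rK/(d-r)\lesssim\eta K$. Together with (11), this proves (15).

**Step 4. Reduce the statistic to one scalar.** For a frame $U$, let $X_U=U^\top F_{P_U}U$. Suppose that $I(U)\le\mu$, and that $V$ is orthogonal to $U$ with $I(V)\le\mu/4$. The frames $U_\pm=(U\pm V)/\sqrt2$ have coherence at most $2\mu$, and $P_{U_+}+P_{U_-}=P_U+P_V$. By (14) and (15),

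$$
U_+X_{U_+}U_+^\top+U_-X_{U_-}U_-^\top=UX_UU^\top+VX_VV^\top+O(\eta K).
$$

Compressing the left side to either $U$ or $V$ gives $(X_{U_+}+X_{U_-})/2$. Hence $X_U=X_V+O(\eta K)$.

Replace $U$ by $UR$, where $R$ is an $r\times r$ orthogonal matrix, and average over Haar measure. Since $X_{UR}=R^\top X_UR$, both $X_V$ and $X_U$ lie within $O(\eta K)$ of $(\operatorname{tr}X_U/r)I_r$. Any two choices of $U$ admit a common $V$. Thus there is a single scalar $\gamma$ such that

$$
F_P=\gamma P+O(\eta K)\qquad\text{whenever }I(P)\le\mu. \tag{17}
$$

**Step 5. Bound the scalar by random bisection.** Put $p=\lceil1/\mu\rceil$ and $\tau=\varepsilon K/\sqrt r$. Note that $3pr\le d$. For a symmetric matrix $G$ and frames $U,V$, write $G[U,V]=\operatorname{tr}(U^\top GV)/r$. By (11),

$$
|F(\sigma)[V,U]|\lesssim\tau\qquad\text{if }(P_U,\sigma)\text{ is an }O(1)\text{-pair and }V^\top U=0. \tag{18}
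$$

A *$k$-block frame* is a frame whose columns have disjoint supports of size $k$, with nonzero entries $\pm k^{-1/2}$. For $k\in\{p,2p\}$ and a uniformly random $k$-block frame $U$, define

$$
\gamma_k=\mathbb E\Big[F_{P_U}[U,U]-\frac1{d-kr}\sum_{i\notin\operatorname{supp}U}(F_{P_U})_{ii}\Big].
$$

By (17), $\gamma_p=\gamma+O(\eta K)$. We now compare $\gamma_p$ and $\gamma_{2p}$ in two ways, each to the finer precision $\tau$.

*First comparison.* For $p'\in\{p,2p\}$, let $(U,V)$ be a uniformly random pair consisting of a $p$-block frame and a $p'$-block frame with disjoint supports. Then $H=UV^\top+VU^\top$ belongs to $\mathcal B$. Set

$$
\rho_H=\tfrac12(\delta_H-\delta_{-H}),\qquad X=F_{P_U},\qquad Y=F_{P_V},\qquad Z=F(\rho_H).
$$

With $c=\cos t$ and $s=\sin t$, the measure $c^2\pi_{P_U}+s^2\pi_{P_V}+cs\,\rho_H$ has barycenter $\Delta(P_{cU+sV})$. By (18),

$$
(c^2X+s^2Y+csZ)[-sU+cV,\ cU+sV]=O(\tau)\qquad\text{for all }t.
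$$

The left side is a homogeneous quartic in $(c,s)$. By Lemma C.3(i), the coefficients of $c^3s$ and $cs^3$ are $O(\tau)$. That is,

$$
\begin{aligned}
X[U,U]-X[V,V]&=Z[U,V]+O(\tau),\\
Y[V,V]-Y[U,U]&=Z[U,V]+O(\tau).
\end{aligned}
$$

Given $U$, the mean of $P_V/r$ is diagonal, with entries $1/(d-pr)$ outside the support of $U$ and zero on it. The analogous statement holds given $V$. The two left sides therefore have means $\gamma_p$ and $\gamma_{p'}$. Writing $\zeta$ for $\mathbb EZ[U,V]$ in the case $p'=p$, we get

$$
\zeta=\gamma_p+O(\tau),\qquad\gamma_{2p}=\gamma_p+O(\tau). \tag{19}
$$

*Second comparison.* Take $p'=p$ and let $Q=(U+V)/\sqrt2$, which is a uniformly random $2p$-block frame. Given $Q$, the pair $(U,V)$ bisects the support of each column uniformly at random. If $i\ne j$ lie in the support of one column, then $H_{ij}=2(P_Q)_{ij}$ when they are separated, and $H_{ij}=0$ otherwise. They are separated with probability $p/(2p-1)$. Consequently,

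$$
\sigma_Q=\pi_{P_Q}-\Big(1-\frac1{2p}\Big)\mathbb E[\rho_H\mid Q]
$$

is null and has norm at most $2$.

Given $(U,V)$, let $Q'$ be a uniformly random $p$-block frame supported outside the support of $Q$. Apply (18) to $\sigma_Q$ and the two frames $(Q\pm Q')/\sqrt2$. This gives

$$
F(\sigma_Q)[Q,Q]-F(\sigma_Q)[Q',Q']=O(\tau).
$$

Taking expectations,

$$
\gamma_{2p}=\Big(1-\frac1{2p}\Big)\mathbb E\Big[Z[U,V]+\tfrac12Z[U,U]+\tfrac12Z[V,V]-Z[Q',Q']\Big]+O(\tau).
$$

Replacing $V$ by $-V$ preserves the distribution of $(U,V,Q')$ and negates $Z$. So the last three terms in the bracket have mean zero, and

$$
\gamma_{2p}=\Big(1-\frac1{2p}\Big)\zeta+O(\tau). \tag{20}
$$

Together, (19) and (20) yield

$$
|\gamma_p|\lesssim p\tau\lesssim\frac{\varepsilon K}{\sqrt r\,\mu}\le\eta K.
$$

By (17), it follows that $\|F_P\|\lesssim\eta K$ whenever $I(P)\le\mu$.

**Step 6. Bound the centering term and conclude.** Let $(P,\pi)$ be admissible, and abbreviate $F=F(\pi)$ and $m=m(\pi)$. The measure $\pi-\theta\pi_P$ is null. Thus (14), (15) and Step 5 give

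$$
\|F\|+\|P^\perp m\|^2\lesssim\eta K.
$$

On unit vectors orthogonal to $m$, the quadratic form of $A(\pi)=F-mm^\top$ is at least $-\|F\|$. Hence the $r$-th largest eigenvalue of $A(\pi)$ is at least $-\|F\|$. Every unit vector $y$ in the range of $\hat P$ therefore satisfies $(y^\top m)^2\le2\|F\|$. Using (10),

$$
\|Pm\|\le\|\hat Pm\|+\|P-\hat P\|\,\|m\|\lesssim\sqrt{\eta K}+\varepsilon\sqrt K\lesssim\sqrt{\eta K}.
$$

So $\|A(\pi)\|\lesssim\eta K$ for every admissible pair. Taking the supremum gives $K\lesssim\eta K$, as required. ∎

## Appendix B. Omitted proofs for Section 4

### B.1 Proofs for Section 4.1

**Proof of Proposition 8.** Write $\ell(x)=x_ae_b$, so that $h=\ell+q$. Exchanging $i$ and $j$ shows that $\mathbb E_\omega q(x)=0$. Since $\ell$ and $q$ use independent indices, all cross terms between them have mean zero. Also,

$$
\mathbb E_\omega[\ell(x)\ell(x')^\top]=d^{-2}\langle x,x'\rangle I_d.
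$$

Thus a positive pair contributes $d^{-2}\|x\|^2I_d$, and all the terms involving $\ell$ in (3) sum to $d^{-2}\hat vI_d$.

For two samples $x,x'$, put $Y=\Delta(xx^\top)$ and $Y'=\Delta(x'x'^\top)$. Then

$$
N\,\mathbb E_\omega[q(x)q(x')^\top]=\sum_{i,j,k\text{ distinct}}(Y_{jk}e_i-Y_{ik}e_j)(Y'_{jk}e_i-Y'_{ik}e_j)^\top .
$$

The $(i,i)$ entry of this matrix is

$$
2\sum_{j,k\ne i}Y_{jk}Y'_{jk}=2\operatorname{tr}(Y'Y)-4(Y'Y)_{ii}.
$$

For $i\ne j$, its $(i,j)$ entry is $-2\sum_kY'_{ik}Y_{kj}$. Here the zero diagonals of $Y$ and $Y'$ allow us to drop the remaining restrictions on the indices. The matrix therefore equals

$$
2\big[\operatorname{tr}(Y'Y)I_d-Y'Y-D(Y'Y)\big].
$$

Substituting into (3) gives (6). ∎

**Proof of Theorem 9.** By (6) and (7), the signal subspace is the unique leading eigenspace of $A(\mathcal D)$, so the bias is zero. We now bound the sampling error.

**Step 1. Bound the difference between $\hat T$ and $B^2$.** Let $\Sigma_x=\mathrm{Cov}(x)$, $\hat\Sigma_x=n^{-1}\sum_sx^{(s)}x^{(s)\top}$ and $\hat B=\Delta(\hat\Sigma_x)$. Then

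$$
\hat T=\frac n{n-1}\hat B^2-\frac1{n(n-1)}\sum_sY_s^2 .
$$

We have $\|B\|\le2$ and $\|\hat B-B\|\le2\|\hat\Sigma_x-\Sigma_x\|$. Moreover, for every $x$,

$$
\Delta(xx^\top)^2\preceq2(xx^\top)^2+2D(xx^\top)^2\preceq2\|x\|^2\big(xx^\top+D(xx^\top)\big).
$$

Hence $\|\sum_sY_s^2\|\le4n\|\hat\Sigma_x\|\max_s\|x^{(s)}\|^2$. Lemma C.2 and the Cauchy–Schwarz inequality give

$$
\mathbb E\|\hat T-B^2\|\lesssim\sqrt{\frac dn}+\frac{d+\log n}{n}\lesssim\sqrt{\frac dn}. \tag{21}
$$

**Step 2. Show that the minimizer has rank $r$.** For $d\ge11$ we have $N/(2d^2)\ge4$. The coefficient of $I_d$ in (6) is therefore at least $4\hat v-\operatorname{tr}\hat T$. Since $\operatorname{tr}B^2\le r\nu^4\le2\operatorname{tr}\Sigma_x$, its population counterpart satisfies

$$
4\operatorname{tr}\Sigma_x-\operatorname{tr}B^2\ge2\operatorname{tr}\Sigma_x\ge2d .
$$

We also have $\hat v=\frac n{n-1}(\operatorname{tr}\hat\Sigma_x-\|\bar x\|^2)$ and $\mathbb E\|\bar x\|^2\lesssim d/n$. By Lemma C.2 and (21),

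$$
\mathbb E|\hat v-\operatorname{tr}\Sigma_x|+\mathbb E|\operatorname{tr}\hat T-\operatorname{tr}B^2|\lesssim d\sqrt{d/n}.
$$

Let $\mathcal E$ be the event that the coefficient of $I_d$ in (6) is nonnegative and $\|\hat T-B^2\|\le1/4$. Markov's inequality gives $\mathbb P(\mathcal E^c)\lesssim\sqrt{d/n}$. On $\mathcal E$, identity (7) and Weyl's inequality show that the $r$-th largest eigenvalue of $\frac N2\hat A$ is at least $1-\mu-\frac12>0$.

**Step 3. Bound the sine distance.** On $\mathcal E$, the subspace $U_{\rm CL}$ is a leading eigenspace of $\hat T+D(\hat T)$. The matrix in (7) has eigengap at least $1-2\mu$. By Lemma C.1,

$$
\mathbb E\|\sin\Theta(U_{\rm CL},U^\star)\|_F\le\frac{4\sqrt r\,\mathbb E\|\hat T-B^2\|}{1-2\mu}+\sqrt r\,\mathbb P(\mathcal E^c).
$$

The result follows from (21) and Step 2. ∎

### B.2 Proofs for Section 4.2

**Proof of Theorem 11.** Suppose that the signal subspace is always the unique leading eigenspace. In the notation of Appendix A.1, define

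$$
A(\sigma)=\int\mathbb E_{N_{B_1}\otimes\cdots\otimes N_{B_k}}\Psi\ d\sigma(B_1)\cdots d\sigma(B_k).
$$

Fix $P_0$ with $I(P_0)<\mu$, and put $B_0=\frac38\Delta(P_0)$. For a symmetric matrix $M$, let

$$
\sigma_M=\delta_{B_0}+\sum_{i<j}(M-B_0)_{ij}\big(\delta_{e_ie_j^\top+e_je_i^\top}-\delta_0\big).
$$

This measure has mass one and barycenter $\Delta(M)$. The matrix $T(M)=A(\sigma_M)$ is a polynomial of degree at most $k$ in the off-diagonal entries of $M$.

**Step 1. Show that $T(M)$ commutes with every projection $P$ such that $M=PMP$.** First let $I(P)\le\mu$, and form $\pi_t$ from $\sigma_M$ as in (13). For small $t\ge0$, Lemma A.1 places $\mathcal D_{\pi_t}$ in $\mathcal M^+$ with signal projection $P$. Thus $A(\pi_t)$ commutes with $P$. The commutator is a polynomial in $t$, so it also vanishes at $t=1$.

For fixed symmetric $\Lambda$, the commutator of $T(U\Lambda U^\top)$ and $P_U$ is real analytic in the frame $U$. It vanishes on the nonempty open set $\{I(U)<\mu\}$. The manifold of frames is connected because $r<d$, so the commutator vanishes for all $U$.

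**Step 2. Show that $T(M)$ is a multiple of the identity.** Take a vector $v$ with no zero entries and a vector $w\perp v$. Let $f(M)=v^\top T(M)w$.

Suppose that $Mv=0$ and $\operatorname{rank}M\le k$. Since $k+1\le r\le d-1$, some projection $P$ annihilates $v$ and fixes both $w$ and the range of $M$. Step 1 gives

$$
f(M)=v^\top T(M)Pw=v^\top PT(M)w=0.
$$

The space $\{M=M^\top:Mv=0\}$ has a basis of rank-one matrices. In this basis, $f$ vanishes whenever at most $k$ coordinates are nonzero. Every monomial of $f$ involves at most $k$ coordinates, so $f$ vanishes on the whole space.

An arbitrary symmetric $M$ can be moved into this space by subtracting the diagonal matrix with entries $(Mv)_i/v_i$. This does not change $T(M)$, so $f$ vanishes identically. Thus every vector without zero entries is an eigenvector of $T(M)$, and $T(M)$ is a multiple of $I_d$.

In particular, $T(B_0)=A(\delta_{B_0})$ is a multiple of $I_d$. But $N_{B_0}\in\mathcal M^+$ by Lemma A.1, which contradicts the uniqueness of the leading eigenspace. ∎

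## Appendix C. Useful lemmas

**Lemma C.1 (Yu et al., 2015, Theorem 2).** *Let $S,\hat S$ be symmetric matrices with leading eigenspaces $U,\hat U$, and suppose $\lambda_r(S)>\lambda_{r+1}(S)$. Then*

$$
\|\sin\Theta(\hat U,U)\|_F\le\frac{2\sqrt r\,\|\hat S-S\|}{\lambda_r(S)-\lambda_{r+1}(S)} .
$$

**Lemma C.2 (Vershynin, 2018, Sections 4.6–4.7; Hsu et al., 2012).** *Suppose $\mathbb Ee^{\langle v,x\rangle}\le e^{12\|v\|^2}$ for all $v$, and $\Sigma_x\succeq I_d$. For every $u\ge0$, each of the bounds*

$$
\|\hat\Sigma_x-\Sigma_x\|\lesssim\sqrt{\frac{d+u}n}+\frac{d+u}n,\qquad\|x\|^2\lesssim d+u
$$

*holds with probability at least $1-2e^{-u}$. Consequently, for $n\ge d$,*

$$
\mathbb E\|\hat\Sigma_x-\Sigma_x\|^2\lesssim d/n,\qquad\mathbb E\max_{s\le n}\|x^{(s)}\|^4\lesssim(d+\log n)^2 .
$$

**Lemma C.3.** *(i) Let $f_1,\dots,f_k$ be linearly independent real analytic functions on $\mathbb R$, and let $t_0>0$. There is a constant $C$, depending only on these data, such that all vectors $c_1,\dots,c_k$ in any normed space satisfy*

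$$
\max_j\|c_j\|\le C\sup_{0\le t\le t_0}\Big\|\sum_jf_j(t)c_j\Big\|.
$$

*(ii) Let $f,g$ be trigonometric polynomials of degree at most $k$ with values in a Euclidean space. Then*

$$
\sup_t\|f(t)\|\cdot\sup_t\|g(t)\|\le C_k\sup_t\|f(t)\|\,\|g(t)\|,
$$

*where $C_k$ depends only on $k$.*

*Proof.* For (i), the functions remain linearly independent on $[0,t_0]$. Choose $k$ points there at which the evaluation matrix is invertible, and solve for the $c_j$.

For (ii), projecting each polynomial onto the direction of its largest value reduces the claim to scalar polynomials. The product of two nonzero trigonometric polynomials is nonzero. The claim follows by compactness of the unit sphere in the space of such polynomials of degree at most $k$. ∎

## References

E. Abbe, J. Fan and K. Wang. An $\ell_p$ theory of PCA and spectral clustering. *Annals of Statistics*, 2022.

M. Brešar. Commuting maps: a survey. *Taiwanese Journal of Mathematics*, 2004.

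C. Cai, G. Li, Y. Chi, H. V. Poor and Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Annals of Statistics*, 2021.

S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner. Multi-observation elicitation. *COLT*, 2017.

T. Chen, S. Kornblith, M. Norouzi and G. Hinton. A simple framework for contrastive learning of visual representations. *ICML*, 2020.

S. L. Feigin, M. Fleissner and D. Ghoshdastidar. A theoretical characterization of optimal data augmentations in self-supervised learning. arXiv:2411.01767, 2024.

L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.

P. R. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 1946.

D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 2012.

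W. Ji, Z. Deng, R. Nakada, J. Zou and L. Zhang. The power of contrast for feature learning: a theoretical analysis. *Journal of Machine Learning Research*, 24, 2023. arXiv:2110.02473.

J. Medina Moreira, L. Bardone and L. Zdeborová. The hidden advantage of mask resampling: a theory of masked autoencoders. arXiv:2610.01578, 2026.

J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM Journal on Matrix Analysis and Applications*, 2012.

N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. *ICML*, 2022.

C. Spearman. "General intelligence," objectively determined and measured. *American Journal of Psychology*, 1904.

Q. Sun. Diagonal attenuation: a finite-sample correction for PCA. arXiv:2609.05796, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

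Y. Yu, T. Wang and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 2015.

A. R. Zhang, T. T. Cai and Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. *Annals of Statistics*, 2022.
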